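\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{lmm}{Lemma}
\newtheorem{prp}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\hP}{\hat{\Pi}}
\newcommand{\ns}[1]{\Vert #1\Vert_{\sigma}}

\begin{document}
\title{A Short Proof of a Corrected Evaluation Bound for Minimax Least-Square Policy Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Routing over parallel queues under attack can be modeled as a zero-sum Markov game. Zhan and Jin proposed a least-square policy iteration for this game, and their main theorem bounds its evaluation error by a projection term and two sampling terms. We show that this theorem is false as printed. It fails on every system with buffer size at least two, once the discount factor is close to one. We then prove the same inequality, for every policy pair, for the estimator that bootstraps from the observed next state and actions instead of the maximizing attack. The proof consists of a difference of squares and one Gaussian integral. It needs no assumption on the empirical transition probabilities, removes one sampling term, and reduces a factor of the other from quadratic to logarithmic in the buffer size. The printed constants follow under the reward bound used in the original argument, for buffer size at least two or confidence at least $2/3$.
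\end{abstract}

\section{Introduction}
A defender who protects routing decisions must weigh congestion against the cost of protection, often without knowing the attacker's strategy. Least-square policy iteration (LSPI), extended to Markov games by Lagoudakis and Parr \cite{lp}, learns this trade-off from data. Zhan and Jin \cite{zj} applied it to parallel queues and stated a finite-sample bound for the evaluation step \cite[Theorem 1]{zj}. Their argument goes through an auxiliary fixed point, a regression lemma, a tail estimate for holding times, and an assumed concentration of the empirical transition law. Their later paper \cite{zj2} treats asymptotic convergence of a different algorithm.

The closest valid result that we know is due to Lazaric, Ghavamzadeh, and Munos \cite{lgm1,lgm2}. They introduced pathwise least-square temporal-difference learning (LSTD) and bounded its error along a single trajectory. They apply Azuma's inequality to each feature, take a union bound, and treat the last sample separately. This leaves the number of features inside the logarithm, so it does not give the constant claimed in \cite{zj}. Dong et al.\ \cite{dwc} recently analyzed a regularized version under a mixing condition. Off-policy projected equations and residual minimizers are known to behave badly in general \cite{sch,ajs,ly}. We know of no earlier counterexample within the model of \cite{zj}.

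In this paper, we look for the shortest route to the inequality of \cite{zj}. \emph{We do not prove it for the estimator printed there, because for that estimator it is false.} We prove it for pathwise LSTD, and with an explicit residual term for all other weight vectors. The estimator and the Pythagorean decomposition come from \cite{lgm1,lgm2}, and the factor $1/\sqrt{1-\gamma^2}$ goes back to Tsitsiklis and Van Roy (see \cite{vr}). The Gaussian integral is the method of mixtures \cite{dkl,aps}, which we carry out in full. The simplification is that a single exponential moment handles all the features and the last sample, and no other probabilistic estimate is needed.

The contributions are:
\begin{enumerate}
\item A short, self-contained proof of the corrected bound (Theorem~\ref{thm});
\item Counterexamples showing that a correction is necessary (Propositions~\ref{prp1} and~\ref{prp2}).
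\end{enumerate}

Section~\ref{sec_model} recalls the model. Section~\ref{sec_pe} contains the bound, its proof, and the counterexamples. Section~\ref{sec_pi} discusses what remains valid for the minimax iteration, and Section~\ref{sec_con} concludes.

\section{Model formulation}
\label{sec_model}
This section recalls the setting of \cite{zj} and fixes notation.

\subsection{System and player models}
There are $m$ exponential servers of rate $\mu$, each with buffer size $L\ge1$, fed by Poisson arrivals of rate $\lambda$. The vector of queue lengths is $x\in S=\{0,\ldots,L\}^m$. The attacker chooses $a\in\{0,1\}$ and the defender chooses $b\in\{0,1\}$, at cost rates $c_a,c_b>0$. If $(a,b)=(1,0)$, the attacker directs the next job. Otherwise the job joins a shortest queue, chosen uniformly. A job sent to a full server is lost.

\subsection{Markov security game}
Observing the system at arrivals and service completions gives a transition law $p(x'|x,a,b)$. The mean holding time and the one-step reward are
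\begin{align*}
\tau(x)&=\big(\lambda+\mu\,\#\{i:x_i>0\}\big)^{-1},\\
r(x,a,b)&=(\Vert x\Vert_1-c_aa+c_bb)\,\tau(x).
\end{align*}
Stationary policies $\alpha(a|x)$ and $\beta(b|x)$ make $z_k=(x_k,a_k,b_k)$ a Markov chain. For $\gamma\in(0,1)$, the action value $q=q_{\alpha,\beta}$ is the expected discounted reward, so
\begin{equation}
q(z_k)=r(z_k)+\gamma\,\E[q(z_{k+1})\,|\,z_k].
\label{bellman}
\end{equation}
(As in the Bellman equations of \cite{zj}, the reward belongs to the current triple and the continuation value is discounted.) We have $|r|\le r_{\max}$ and $|q|\le q_{\max}$, where
\[
r_{\max}=\frac{\max\{mL+c_b,\,c_a\}}{\lambda},\qquad
q_{\max}=\frac{r_{\max}}{1-\gamma}.
\]
The evaluation step of \cite{zj} uses the operator
\[
(Tf)(z)=r(z)+\gamma\sum_{x'}p(x'|z)\max_{a'}\sum_{b'}\beta(b'|x')f(x',a',b').
\]
We write $q_\beta$ for its fixed point and $q^*$ for the equilibrium action value.

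\subsection{Function approximation}
Let $\hat q_\theta=\phi^\top\theta$ for $\theta\in\R^{m+2}$, with features
\[
\phi_i=(x_i+\eta_i)^2\ \ (i\le m),\qquad \phi_{m+1}=a,\qquad \phi_{m+2}=b.
\]
Here $\eta_i\in\{0,1\}$ marks the longest queue if $(a,b)=(1,0)$ and the shortest queue otherwise. Ties may be resolved by any fixed rule depending on $x$.

The data are a trajectory $z_1,\ldots,z_n$ under $(\alpha,\beta)$, with any initial law. Let $Q$, $R$, and $\Phi$ have $k$th rows $q(z_k)$, $r(z_k)$, and $\phi(z_k)^\top$. Put $\ns{y}=\Vert y\Vert_2/\sqrt n$, and let $\hP$ be the orthogonal projection onto the column space of $\Phi$. Let $\nu$ be the smallest eigenvalue of $G=\Phi^\top\Phi/n$. Bounds with $\nu$ in a denominator are void when $\nu=0$.

Two more objects are needed only to quote \cite{zj}. Let $W_k=\#\{j\le n:z_j=z_k\}^{-1/2}$. Assumption~1 of \cite{zj} asks for a constant $C_P$ such that, with probability $1-\delta$, the empirical transition frequencies $\hat p$ satisfy
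\begin{equation}
|\hat p(x'|z_k)-p(x'|z_k)|\le C_P\sqrt{\log(1/\delta)}\,W_k
\label{assume}
\end{equation}
for all $k$ and $x'$.

\section{Policy Evaluation}
\label{sec_pe}
Theorem~1 of \cite{zj} asserts that, for any policy pair and with probability at least $1-\delta$,
\begin{equation}
\ns{Q-\hat Q}\le e_p+e_{st}+e_{sa},
\label{claim}
\end{equation}
where
\begin{align*}
e_p&=\frac{\ns{Q-\hP Q}}{\sqrt{1-\gamma^2}},\\
e_{st}&=\frac{\gamma L^2(mL+c_b)}{\lambda(1-\gamma)^3}\sqrt{\frac{2(m+2)\log(2/\delta)}{n\nu}},\\
e_{sa}&=\frac{mL+c_b}{\lambda}\Big\Vert\hP\Big(\mathbf 1+\frac{\gamma C_P\sqrt{\log(1/\delta)}}{1-\gamma}W\Big)\Big\Vert_\sigma.
\end{align*}
The estimate $\hat Q=\Phi\theta^*$ is described there in two ways. With $T\hat q_\theta$ evaluated at the samples, they are
\begin{equation}
\theta^*\in\arg\min_\theta\ns{\Phi\theta-T\hat q_\theta}
\quad\text{and}\quad
\Phi\theta^*=\hP T\hat q_{\theta^*}.
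\label{printed}
\end{equation}
The first is the definition, and the second is the form used in the proof. We show in Section~\ref{sub_counter} that \eqref{claim} fails for both.

The correction is to bootstrap from the next sample. Define the shift $Jy=(y_2,\ldots,y_n,0)^\top$, which satisfies $\ns{Jy}\le\ns{y}$. The pathwise LSTD weights are
\begin{equation}
\tilde\theta=\big(\Phi^\top(\Phi-\gamma J\Phi)\big)^{-1}\Phi^\top R.
\label{lstd}
\end{equation}
This is \cite[eq.~(5)]{zj} with $J\Phi$ in place of the maximized next-step features. Computing it requires neither $p$ nor $\alpha$. The inverse exists when $\nu>0$, because $\theta^\top\Phi^\top(\Phi-\gamma J\Phi)\theta\ge(1-\gamma)\Vert\Phi\theta\Vert_2^2$.

\begin{thm}
\label{thm}
Fix any policy pair, $n\ge1$, and $\delta\in(0,1)$. Put
\[
\Lambda=m\log(6L^2)+\log\frac6\delta,\qquad
e_s=\frac{\gamma\,r_{\max}}{(1-\gamma)^2}\sqrt{\frac{2\Lambda}{n\nu}}.
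\]
\textup{(i)} With probability at least $1-\delta$, every $\theta\in\R^{m+2}$ satisfies
\begin{equation}
\ns{Q-\Phi\theta}\le e_p+e_s+\frac{\ns{\hP D_\theta}}{1-\gamma},
\label{main}
\end{equation}
where $D_\theta=\Phi\theta-R-\gamma J\Phi\theta$. The last term is zero for $\theta=\tilde\theta$.

\noindent\textup{(ii)} Suppose that $c_a\le mL+c_b$, and that $L\ge2$ or $\delta\le1/3$. Then $e_s\le(1-\gamma)e_{st}$. Hence $\hat Q=\Phi\tilde\theta$ satisfies \eqref{claim} with probability at least $1-\delta$, even without the term $e_{sa}$.
\end{thm}

The condition on $c_a$ says that $mL+c_b$ bounds the absolute reward rate, which is used tacitly in \cite[eq.~(11)]{zj}. Part (i) places no condition on the parameters, and it also applies to the weights \eqref{printed}. The next two subsections prove the theorem.

\subsection{Decomposition}
\begin{lmm}
\label{lmm1}
Let $E=Q-\Phi\theta$ and $s\ge0$. If $\ns{\hP E}\le\gamma\ns{E}+s$, then $\ns{E}\le e_p+s/(1-\gamma)$.
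\end{lmm}
\begin{proof}
Put $e=\ns E$. We may assume $e>s/(1-\gamma)$. Since $E-\hP E=Q-\hP Q$, Pythagoras' theorem gives
\begin{align*}
(1-\gamma^2)e_p^2&\ge e^2-(\gamma e+s)^2\\
&=\big((1-\gamma)e-s\big)\big((1+\gamma)e+s\big)\\
&\ge(1-\gamma^2)\Big(e-\frac{s}{1-\gamma}\Big)^2.\qedhere
\end{align*}
\end{proof}

\subsection{Sampling error for true value function}
We use Hoeffding's lemma \cite{hoe}: a centered random variable $X$ confined to an interval of length $2$ has $\E e^{tX}\le e^{t^2/2}$ for all real $t$.

\begin{lmm}
\label{lmm2}
For $k<n$, let $\xi_k$ be a function of $z_1,\ldots,z_{k+1}$ which, given $z_1,\ldots,z_k$, is centered and confined to an interval of length $2$. Let $|\xi_n|\le1$. Then $n\nu\ns{\hP\xi}^2\le2\Lambda$ with probability at least $1-\delta$.
\end{lmm}
\begin{proof}
Put $y=\Phi^\top\xi$. For fixed $u\in\R^{m+2}$ and $t_k=\phi(z_k)^\top u$,
\[
\E\,e^{u^\top y-\frac n2u^\top Gu}=\E\prod_{k=1}^ne^{t_k\xi_k-t_k^2/2}\le2.
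\]
Indeed, the last factor is at most $e^{1/2}<2$, and each earlier factor has conditional mean at most $1$. Integrate over $u\sim N(0,\frac2nI)$ and complete the square to get
\begin{equation}
\E\,\frac{\exp\big(\frac1n\,y^\top(I+2G)^{-1}y\big)}{\sqrt{\det(I+2G)}}\le2.
\label{mix}
\end{equation}
The determinant of a positive definite matrix is at most the product of its diagonal entries. As $1+2(L+1)^4\le36L^4$, the denominator in \eqref{mix} is at most $3(6L^2)^m$.

Testing $G$ on $(0,\ldots,0,1,-1)$ gives $2\nu\le\frac1n\sum_k(a_k-b_k)^2\le1$. If $\nu>0$, it follows that $I+2G\preceq\frac2\nu G$, so the exponent in \eqref{mix} is at least
\[
\frac{\nu}{2n}\,y^\top G^{-1}y=\frac{n\nu}{2}\ns{\hP\xi}^2.
\]
The right-hand side is also a lower bound if $\nu=0$. Therefore
\[
\E\exp\Big(\frac{n\nu}2\ns{\hP\xi}^2\Big)\le6(6L^2)^m=\delta e^{\Lambda},
\]
and Markov's inequality finishes the proof.
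\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}]
(i) Define $\xi$ by $Q-R-\gamma JQ=\gamma q_{\max}\xi$. By \eqref{bellman},
\[
q_{\max}\xi_k=\E[q(z_{k+1})\,|\,z_k]-q(z_{k+1})\,\mathbb I\{k<n\},
\]
so Lemma~\ref{lmm2} applies to $\xi$. For any $\theta$, the error $E=Q-\Phi\theta$ satisfies
\[
E=\gamma JE+\gamma q_{\max}\xi-D_\theta.
\]
Neither $\hP$ nor $J$ increases the norm. Hence Lemma~\ref{lmm1} applies with $s=\gamma q_{\max}\ns{\hP\xi}+\ns{\hP D_\theta}$, and gives \eqref{main} on the event of Lemma~\ref{lmm2}. Finally, \eqref{lstd} says that $\Phi^\top D_{\tilde\theta}=0$.

(ii) Put $t=(2/\delta)^{L^4}$. In either case $t\ge6L^2$. Also $t\ge2/\delta$, so $t^2\ge6/\delta$. Thus $\Lambda\le(m+2)\log t=(m+2)L^4\log(2/\delta)$. Substitute this and $r_{\max}=(mL+c_b)/\lambda$ into $e_s$.
\end{proof}

In the remaining case, $L=1$ and $\delta>1/3$, the choice $t=(2/\delta)^4$ gives $e_s\le2(1-\gamma)e_{st}$. If $c_a>mL+c_b$, these comparisons hold with $c_a$ in place of $mL+c_b$ in $e_{st}$.

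\subsection{Bias of the printed approximate value function}
\label{sub_counter}
This subsection is independent of the proof above. It shows that the maximum in $T$ creates a bias of order $1/(1-\gamma)$, which the right-hand side of \eqref{claim} does not cover.

\begin{prp}
\label{prp1}
Fix $m\ge1$, $L\ge2$, $\delta\in(0,1)$, and any positive $\lambda,\mu,c_a,c_b$. Let $\beta(1|x)=1$ and $\alpha(1|x)=1/2$ for all $x$. Then \eqref{assume} holds with a constant $C_P$ independent of $n$. For any such constant, any $\gamma$ close enough to $1$, and either estimator in \eqref{printed}, the probability of \eqref{claim} tends to $0$ as $n\to\infty$.
\end{prp}
\begin{proof}
Every job is defended, so $x_k$ has a transition matrix $P$ that does not depend on $a_k$. It is irreducible, and it is aperiodic because the full state has a loop. Let $\pi>0$ be its stationary law. Almost surely, each triple $(x,a,1)$ has limiting frequency $\pi(x)/2$. For each $z$ and $x'$, the sum
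\[
\sum_{k<n}\mathbb I\{z_k=z\}\big(\mathbb I\{x_{k+1}=x'\}-p(x'|z)\big)
\]
is a martingale with variance at most $n$. Since visit counts grow linearly, $\max_{k,x'}|\hat p(x'|z_k)-p(x'|z_k)|/W_k$ is bounded in probability. This gives \eqref{assume}.

\emph{Right-hand side of \eqref{claim}.} By geometric convergence to $\pi$, on the triples with $b=1$ the function $q$ differs from a constant by at most some $C$ independent of $\gamma$. The last column of $\Phi$ is $\mathbf 1$, so $e_p\le C/\sqrt{1-\gamma^2}$.

The features are linearly independent on these triples. Indeed, $\phi_1,\ldots,\phi_m$ do not depend on $a$, and all equal $L^2$ when one job is removed from the full state. When two jobs are removed from queue $i$ instead, only $\phi_i$ differs from $L^2$. Hence $\nu$ has a positive limit and $e_{st}\to0$.

Next, $\Vert W\Vert_2^2$ is the number of distinct sampled triples, so $\ns W\to0$. The right-hand side of \eqref{claim} therefore has upper limit at most
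\begin{equation}
\frac{C}{\sqrt{1-\gamma^2}}+\frac{mL+c_b}{\lambda}.
\label{upper}
\end{equation}

\emph{Left-hand side.} Write $\hat q_\theta(x,a,1)=h(x)+\theta_{m+1}a$. Then
\[
(T\hat q_\theta)(x,a,1)=r(x,a,1)+\gamma(Ph)(x)+\gamma\max\{\theta_{m+1},0\}.
\]
At $\theta=\theta^*$, the residual $\Phi\theta-T\hat q_\theta$ is orthogonal to the vector $(1-a_k)_k$. For the fixed point, this holds because that vector is a difference of two columns of $\Phi$. For the minimizer, it holds because any multiple of that vector can be added to the residual by changing $\theta_{m+1}$ and $\theta_{m+2}$.

The function $g=q(\cdot,0,1)$ satisfies $g=r(\cdot,0,1)+\gamma P(g-c_a\tau/2)$. Let $\pi_n$ be the empirical law of $x_k$ over the times with $a_k=0$. The orthogonality now reads
\begin{align*}
\pi_n(I-\gamma P)(h-g)&=\gamma\max\{\theta^*_{m+1},0\}+\tfrac12\gamma c_a\,\pi_nP\tau\\
&\ge\frac{\gamma c_a}{2(\lambda+m\mu)}.
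\end{align*}
Since $\Vert\pi_n(I-\gamma P)\Vert_1\to1-\gamma$, this bounds $\Vert h-g\Vert_\infty$ from below. Using the limiting frequencies, almost surely
\[
\liminf_{n\to\infty}\ns{Q-\hat Q}\ge\sqrt{\frac{\min_x\pi(x)}{2}}\;\frac{\gamma c_a}{2(\lambda+m\mu)(1-\gamma)}.
\]
This exceeds \eqref{upper} when $\gamma$ is close to $1$.
\end{proof}

One might try to rescue \eqref{claim} by letting $Q$ sample $q_\beta$ or $q^*$. One might also let $T$ minimize over $\beta$, as in \cite[Section II-B]{zj}. A three-point example rules out these readings.

\begin{prp}
\label{prp2}
Let $m=L=\lambda=c_a=c_b=1$, $\mu=2$, and $\gamma=0.99$. Let $\beta(1|x)=1$, $\alpha(1|0)=1/2$, and $\alpha(1|1)=1$. Let $Q$ sample any of $q_{\alpha,\beta}$, $q_\beta$, $q^*$, and take $T$ with or without the minimum over $\beta$. For fixed $\delta$ and $C_P$, almost surely the right-hand side of \eqref{claim} tends to $2$, while for both estimators in \eqref{printed} the left-hand side eventually exceeds $14$.
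\end{prp}
\begin{proof}
The sampled triples are $(0,0,1)$, $(0,1,1)$, and $(1,1,1)$. Each has positive limiting frequency, so \eqref{assume} holds as before for a suitable constant. Their feature vectors $(1,0,1)$, $(1,1,1)$, $(4,1,1)$ are independent. Hence $e_p=0$, $e_{st}\to0$, and $e_{sa}\to2$.

We solve $\hat q_\theta=T\hat q_\theta$ at these triples, whose rewards are $1$, $0$, and $1/3$. State $0$ always moves to $1$, and state $1$ moves to $0$ with probability $2/3$. The first two equations force $\theta_2=-1$, and the system becomes
\begin{align*}
\theta_1+\theta_3&=1+\gamma(4\theta_1+\kappa),\\
4\theta_1+\theta_3&=\tfrac43+\gamma(2\theta_1+\kappa).
\end{align*}
Here $\kappa=\theta_3$ without the minimum over $\beta$, and $\kappa=\min\{\theta_3,0\}$ with it. Thus $\theta_1=1/(9+6\gamma)$ and
\[
\theta_3-\gamma\kappa=1+(4\gamma-1)\theta_1\in(1.19,\,1.2).
\]
In each case the solution is unique. Once all three triples have appeared, it equals both estimators in \eqref{printed}.

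Without the minimum, $\theta_3>119$, so every entry of $\hat Q$ exceeds $118$. But $r\le1$, so every action value is at most $100$.

With the minimum, $\theta_3<1.2$, so every entry of $\hat Q$ is below $2$. The reward is at least $x/3$ when $b=1$. The same holds under equilibrium play, which is $a=b=0$ because actions do not affect a single queue. State $0$ never occurs twice in a row. Hence every entry of $Q$ is at least $\gamma/(3(1-\gamma^2))>16$.
\end{proof}

\section{Policy Iteration}
\label{sec_pi}
Minimax LSPI uses targets that maximize over the attack, so it is useful to see exactly what our proof needs for such targets. Put $(Mf)_n=0$ and
\[
(Mf)_k=\max_a\sum_b\beta(b|x_{k+1})f(x_{k+1},a,b),\qquad k<n.
\]
Let $Q$ now sample $q_\beta$, and suppose $\Phi\theta=\hP(R+\gamma M\hat q_\theta)$. Since $q_\beta=Tq_\beta$ and $|q_\beta|\le q_{\max}$, Lemma~\ref{lmm2} applies to the vector $\xi$ defined by $Q-R-\gamma Mq_\beta=\gamma q_{\max}\xi$. Moreover,
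\[
\hP(Q-\Phi\theta)=\gamma\hP(Mq_\beta-M\hat q_\theta)+\gamma q_{\max}\hP\xi.
\]
On the event of Lemma~\ref{lmm2}, Lemma~\ref{lmm1} therefore gives $\ns{Q-\Phi\theta}\le e_p+e_s$ whenever
\begin{equation}
\ns{Mq_\beta-M\hat q_\theta}\le\ns{Q-\Phi\theta}.
\label{nonexp}
\end{equation}
The proof of \cite[Lemma 1]{zj} takes a non-expansion property of this kind for granted. For the shift $J$ it is automatic. For $M$ it is an additional hypothesis, because the maximum reads $\hat q_\theta$ at triples that the sample may visit rarely or never. We make no claim about convergence of the full iteration.

\section{Conclusion and future work}
\label{sec_con}
The evaluation bound of \cite{zj} fails for the estimator printed there. For pathwise LSTD, it follows in a sharper form from two short lemmas, and the same argument gives a residual bound for arbitrary weights. It remains to find exploration conditions under which an estimate like \eqref{nonexp} holds for the queuing features.

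\begin{thebibliography}{13}
\bibitem{lp} M.~G. Lagoudakis and R.~Parr, ``Value function approximation in zero-sum Markov games,'' in \emph{Proc. UAI}, 2002. arXiv:1301.0580.

\bibitem{zj} Y.~Zhan and L.~Jin, ``Minimax least-square policy iteration for cost-aware defense of traffic routing against unknown threats,'' arXiv:2404.05008, 2024.

\bibitem{zj2} Y.~Zhan and L.~Jin, ``Learning-based cost-aware defense of parallel server systems against malicious attacks,'' arXiv:2507.12975, 2025.

\bibitem{lgm1} A.~Lazaric, M.~Ghavamzadeh, and R.~Munos, ``Finite-sample analysis of LSTD,'' in \emph{Proc. ICML}, 2010, pp.~615--622.

\bibitem{lgm2} A.~Lazaric, M.~Ghavamzadeh, and R.~Munos, ``Finite-sample analysis of least-squares policy iteration,'' \emph{J. Mach. Learn. Res.}, vol.~13, pp.~3041--3074, 2012.

\bibitem{dwc} Y.~Dong, G.~Wang, and S.~Cui, ``Finite-time analysis of importance-corrected momentum actor-critic over a Markovian trajectory,'' arXiv:2610.33477, 2026.

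\bibitem{sch} B.~Scherrer, ``Should one compute the temporal difference fix point or minimize the Bellman residual? The unified oblique projection view,'' in \emph{Proc. ICML}, 2010. arXiv:1011.4362.

\bibitem{ajs} P.~Amortila, N.~Jiang, and C.~Szepesv\'ari, ``The optimal approximation factors in misspecified off-policy value function estimation,'' in \emph{Proc. ICML}, 2023. arXiv:2307.13332.

\bibitem{ly} D.~Lee and H.~Yang, ``Bellman residual minimization for control: Geometry, stationarity, and convergence,'' arXiv:2601.18840, 2026.

\bibitem{vr} B.~Van Roy, ``Learning and value function approximation in complex decision processes,'' Ph.D. dissertation, MIT, 1998.

\bibitem{dkl} V.~H. de~la Pe\~na, M.~J. Klass, and T.~L. Lai, ``Self-normalized processes: Exponential inequalities, moment bounds and iterated logarithm laws,'' \emph{Ann. Probab.}, vol.~32, pp.~1902--1933, 2004.

\bibitem{aps} Y.~Abbasi-Yadkori, D.~P\'al, and C.~Szepesv\'ari, ``Improved algorithms for linear stochastic bandits,'' in \emph{Advances in Neural Information Processing Systems}, vol.~24, 2011.

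\bibitem{hoe} W.~Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol.~58, pp.~13--30, 1963.
\end{thebibliography}
\end{document}
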